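\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Ch}{{\rm Ch}_{\max}}
\newcommand{\Chmin}{{\rm Ch}_{\min}}
\newcommand{\dv}{{\rm div}_1}
\newcommand{\Nc}{{\cal N}}
\newcommand{\muh}{{\widehat\mu}}
\newcommand{\nuh}{{\widehat\nu}}
\newcommand{\phb}{{\overline\phi}}
\newcommand{\psb}{{\overline\psi}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\Box$\bigskip}

\begin{document}
\title{Admissible Minimax Shrinkage toward the Pooled Mean\\ in $k$ Sample Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns estimation of one of $k$ normal mean vectors, with unknown scale, when the other samples may carry information about it.
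Imai, Kubokawa and Ghosh gave sufficient conditions for minimaxity of monotone single and double shrinkage estimators.
We replace them by one necessary and sufficient condition, and determine exactly when the single shrinkage class contains an estimator that is both minimax and admissible.
With a suitable shrinkage matrix, an explicit such estimator exists in every dimension $p\geq3$, for all covariance matrices, quadratic losses and degrees of freedom.
Two questions left open by those authors are answered.
Their hierarchical Bayes estimator is admissible on an explicit range of hyperparameters, although its prior for the common mean is flat, and their proper fully Bayes estimator is never minimax.
\end{abstract}

\section{Introduction}

An investigator who needs the mean of one population often has samples from several similar populations.
One would like to use these samples by a rule which is never worse than ignoring them, and which cannot itself be uniformly improved.

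The canonical form of the problem consists of independent observations
\begin{equation}
X_i\sim\Nc_p(\mu_i,\sigma^2V_i),\quad i=1,\ldots,k,\qquad S/\sigma^2\sim\chi_n^2,
\label{model}
\end{equation}
where $k\geq2$, $n\geq1$, the positive definite matrices $V_i$ are known, and $\omega=(\mu_1,\ldots,\mu_k,\sigma^2)$ is unknown and unrestricted.
Write $\|a\|_Q^2=a^\top Qa$.
For a known positive definite $Q$, an estimator $\delta$ of $\mu_1$ has risk
$$
R(\omega,\delta)=E[\|\delta-\mu_1\|_Q^2/\sigma^2].
$$
The estimator $X_1$ is minimax with constant risk $\tr(V_1Q)$.
If all the means were equal, one would use the pooled mean
$$
\nuh=A\sum_{i=1}^kV_i^{-1}X_i,\qquad A=\Big(\sum_{i=1}^kV_i^{-1}\Big)^{-1}.
$$
Put $D=V_1-A$. For a positive definite $P$, put $p_Q(P)=\tr(PQ)/\Ch(PQ)$, where $\Ch$ and $\Chmin$ denote the largest and smallest eigenvalues.

\medskip
Extending the two sample work of Ghosh and Sinha (1988), Imai, Kubokawa and Ghosh (2017a), hereafter IKG, studied the estimators
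\begin{equation}
X_1-\frac{\phi(F,S)}{F}(X_1-\nuh),\qquad F=\sum_{i=1}^k\|X_i-\nuh\|_{V_i^{-1}}^2/S.
\label{old}
\end{equation}
Their main theorem states that (\ref{old}) is minimax if $p_Q(D)>2$, $\phi$ is non-decreasing in $F$ and non-increasing in $S$, and $0<\phi\leq2\{p_Q(D)-2\}/(n+2)$.
A second theorem, with halved bounds, covers estimators that also shrink $\nuh$.
IKG asked for an admissible minimax estimator, and left two specific questions open.
The first is whether their hierarchical Bayes estimator, based on a flat prior for the common mean, is admissible; they suspected that it is not.
The second is whether a fully Bayes estimator based on a proper prior is minimax.

\medskip
For one sample, the relevant minimaxity theory goes back to Baranchik (1970), Bock (1975) and Berger (1976a).
Admissible minimax estimators under unknown scale were found by Strawderman (1973) and Maruyama and Strawderman (2021, 2023), the last paper covering $p\geq3$ and $n\geq2$.
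These rules make no use of $X_2,\ldots,X_k$.
IKG noted that a one sample rule centered at the other samples is admissible when those samples are regarded as fixed, but this is a conditional statement and not admissibility in (\ref{model}).
Imai, Kubokawa and Ghosh (2017b) obtained proper Bayes minimax estimators for $p\geq5$ when the loss is summed over all $k$ means, which is a different decision problem.
Admissibility with nuisance locations was studied by Berger (1976b), whose condition requires the prior to decay in the nuisance directions once the total dimension exceeds three.

\medskip
In Section \ref{sec:2}, we give the exact condition for minimaxity in both classes of IKG, enlarged to allow a shrinkage matrix.
In Section \ref{sec:3}, we prove admissibility of the hierarchical Bayes estimator on an explicit range of hyperparameters.
It follows that, for $p\geq3$, the monotone class (\ref{old}) contains an admissible minimax estimator if and only if
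$$
p_Q(D)\geq(p+2)/2.
$$
With a suitable shrinkage matrix, no condition on $V_1,\ldots,V_k$ or $Q$ is needed.
We also show that the proper fully Bayes estimator is never minimax.
The main tool for admissibility is a Gaussian quadrature of the mixing prior (Lemma \ref{lem:quad}), which handles any number of nuisance means.
Linear combinations of the means are treated in Section \ref{sec:4}, and Section \ref{sec:5} contains concluding remarks.

\section{Exact Classes of Minimax Estimators}
\label{sec:2}

Let $W=(\sum_{j\geq2}V_j^{-1})^{-1}$ and $\nu_*=W\sum_{j\geq2}V_j^{-1}X_j$.
Then $D=V_1(V_1+W)^{-1}V_1>0$ and $X_1-\nuh=V_1(V_1+W)^{-1}(X_1-\nu_*)$, and the sum of squares splits as
\begin{equation}
\sum_{i=1}^k\|X_i-\nuh\|_{V_i^{-1}}^2=\|X_1-\nuh\|_{D^{-1}}^2+Z,\qquad Z=\sum_{j=2}^k\|X_j-\nu_*\|_{V_j^{-1}}^2.
\label{split}
\end{equation}
Here $Z$ is a quadratic form of rank $q=p(k-2)$ in $Y=(X_2^\top,\ldots,X_k^\top)^\top$.
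Fix a symmetric matrix $M$ with $0<M\leq D$, and define
$$
U=MD^{-1}(X_1-\nuh),\quad u=\|U\|_{M^{-1}}^2+Z,\quad v=\|\nuh\|_{A^{-1}}^2,\quad F=u/S,\quad G=v/S.
$$
We study the estimators
\begin{equation}
\muh_1(\phi,\psi)=X_1-\frac{\phi(F,S)}{F}U-\frac{\psi(G,S)}{G}\nuh,\qquad \muh_1(\phi)=\muh_1(\phi,0).
\label{class}
\end{equation}
The two classes of IKG correspond to $M=D$.
A Borel function on $(0,\infty)^2$ is called \emph{monotone} if it is nonnegative, non-decreasing in its first argument and non-increasing in its second.
Write $\phb=\sup\phi$, $\psb=\sup\psi$ and
$$
K(P)=\tr(PQ)P^{-1}-2Q.
$$
Note that $K(P)>0$ if and only if $p_Q(P)>2$, and then $\Ch\{K(P)^{-1}Q\}=1/\{p_Q(P)-2\}$.

\begin{thm}
\label{thm:minimax}
Let $\phi$ and $\psi$ be monotone. Then $\muh_1(\phi,\psi)$ is minimax if and only if the following conditions hold:

{\rm (a)} $\phb$ and $\psb$ are finite, $p_Q(M)>2$ if $\phb>0$, and $p_Q(A)>2$ if $\psb>0$.

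{\rm (b)} With any term having a zero coefficient omitted,
\begin{equation}
\Ch\big[\{\phb\,K(M)^{-1}+\psb\,K(A)^{-1}\}Q\big]\leq\frac{2}{n+2}.
\label{exact}
\end{equation}
In particular, for $\phb>0$, the estimator $\muh_1(\phi)$ is minimax if and only if $\phb\leq2\{p_Q(M)-2\}/(n+2)$.
\end{thm}

For double shrinkage, IKG require each of the two summands in (\ref{exact}) to have largest eigenvalue at most $1/(n+2)$.
For example, let $V_1=\cdots=V_k=Q=I$ and $M=D$.
Their condition is $\max(\phb,\psb)\leq(p-2)/(n+2)$, while the exact condition is $\phb+\psb\leq2(p-2)/(n+2)$.

Minimaxity thus limits the shrinkage from above. Admissibility limits it from below, with the constant familiar from the one sample problem; compare Maruyama and Strawderman (2017).

\begin{thm}
\label{thm:inad}
Let $p\geq3$. If $\phi\geq0$ and $\phb<(p-2)/(n+2)$, then $\muh_1(\phi)$ is inadmissible.
\end{thm}

For the proofs, let $X=(X_1^\top,Y^\top)^\top$ have covariance matrix $\sigma^2\Sigma$, where $\Sigma={\rm block\ diag}(V_1,\Sigma_2)$.
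Let $\nabla_1$ and $\dv$ be the gradient and divergence in $x_1$. Differentiation gives
\begin{equation}
\frac{\partial U}{\partial x_1^\top}=MV_1^{-1},\quad V_1\nabla_1u=2U,\qquad
\frac{\partial \nuh}{\partial x_1^\top}=AV_1^{-1},\quad V_1\nabla_1v=2\nuh.
\label{deriv}
\end{equation}
By (\ref{split}) and (\ref{deriv}), the symmetric matrix $B$ defined by $u=X^\top BX$ satisfies
\begin{equation}
0\leq B\leq\Sigma^{-1},\quad {\rm rank}\,B=p(k-1),\quad U=V_1(BX)_1,\quad M=V_1B_{11}V_1>0,
\label{structure}
\end{equation}
where the subscript $1$ refers to the first $p$ coordinates.
Put $e=U/u$ and $f=\nuh/v$.
We have $\|f\|_{A^{-1}}^2=1/v$ and $\|e\|_{M^{-1}}^2\leq1/u$, so that
\begin{equation}
\dv(V_1Qe)=\frac{\tr(MQ)}{u}-2\|e\|_Q^2\geq e^\top K(M)e,\qquad \dv(V_1Qf)=f^\top K(A)f.
\label{div}
\end{equation}
Equality holds in the first relation when $Z=0$.

We use the identities of Stein (1981) and Efron and Morris (1976): for weakly differentiable functions $g$ and $w$ such that the terms are integrable,
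\begin{equation}
E[(X_1-\mu_1)^\top Qg]=\sigma^2E[\dv(V_1Qg)],\qquad
E[S^2w]=\sigma^2E[(n+2)Sw+2S^2\partial_Sw].
\label{ident}
\end{equation}
Necessity will follow from the next lemma, which needs no smoothness of the estimator.

\begin{lem}
\label{lem:nec}
Suppose that $X_1-g(X,S)$ is minimax, and let $O\subset\mathbb R^{pk}$ be open and nonempty.

{\rm (1)} It is impossible that $\|g(x,S)\|_Q/S\to\infty$ as $S\downarrow0$ for all $x\in O$.

{\rm (2)} If $g(x,S)/S\to h(x)$ as $S\downarrow0$ for all $x\in O$, and $h$ is continuously differentiable, then
$$
(n+2)\|h\|_Q^2\leq2\,\dv(V_1Qh)\quad\text{on }O.
$$
\end{lem}

{\bf Proof}.\ \
Fix $\sigma$, and give $\mu=E[X]$ a probability density $w$ which is the square of a smooth function with compact support in $O$.
Let $w_\sigma$ be its convolution with $\Nc(0,\sigma^2\Sigma)$.
The posterior mean of $\mu_1$ is $x_1+\sigma^2V_1\nabla_1\log w_\sigma$.
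The integrated risk of $X_1-g$ is at most that of $X_1$.
Subtracting the Bayes risk from both and dividing by $\sigma^2$, we get, for $T\sim\chi_n^2$,
$$
E\int\Big\|\frac{g(x,\sigma^2T)}{\sigma^2}+V_1\nabla_1\log w_\sigma\Big\|_Q^2w_\sigma\,dx
\leq\int\frac{\|V_1\nabla_1w_\sigma\|_Q^2}{w_\sigma}dx
\leq\int_{w>0}\frac{\|V_1\nabla_1w\|_Q^2}{w}dx<\infty.
$$
The second inequality is Cauchy--Schwarz applied inside the convolution.
As $\sigma\downarrow0$, $w_\sigma\to w$ and $\nabla_1w_\sigma\to\nabla_1w$ pointwise.
Fatou's lemma on $\{w>0\}$ proves (1).
In case (2), Fatou's lemma and expansion of the square give
$$
n(n+2)\int\|h\|_Q^2w\,dx+2n\int(\nabla_1w)^\top V_1Qh\,dx\leq0.
$$
Integration by parts proves (2), since $w$ is arbitrary.
\qed

{\bf Proof of Theorem \ref{thm:minimax}}.\ \
For numbers $s,t\geq0$, consider the property
\begin{equation}
(n+2)\|se+tf\|_Q^2\leq2s\,e^\top K(M)e+2t\,f^\top K(A)f\quad\text{for all }e,f\in\mathbb R^p.
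\label{form}
\end{equation}
It is equivalent to (a) and (b) with $(s,t)$ in place of $(\phb,\psb)$.
Indeed, taking $f=0$ or $e=0$ shows that each $K$ with a positive coefficient must be positive definite.
The minimum of the right side subject to $se+tf=z$ is then $2z^\top\{sK(M)^{-1}+tK(A)^{-1}\}^{-1}z$, apart from the trivial case $s=t=0$.
This equivalence also shows that (\ref{form}) is preserved when $s$ and $t$ are decreased.

Write $\muh_1(\phi,\psi)=X_1-g$, where $g=S(\phi e+\psi f)$, $e=U/u$ and $f=\nuh/v$.

\medskip
\emph{Sufficiency}. Unless $g=0$, condition (a) implies $p\geq3$, so that $E[1/u]$ and $E[1/v]$ are finite.
First let $\phi$ and $\psi$ be smooth, with bounded derivatives in the logarithms of their arguments.
Their monotonicity, (\ref{deriv}) and (\ref{div}) give
$$
\dv(V_1Qg)\geq S\{\phi\,e^\top K(M)e+\psi\,f^\top K(A)f\}.
$$
Choose $\tilde f=\pm f$ with $e^\top Q\tilde f\geq0$.
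For fixed $X$, the function $w=\|\phi e+\psi\tilde f\|_Q^2$ is non-increasing in $S$, and $\|g\|_Q^2\leq S^2w$.
Hence (\ref{ident}) and (\ref{form}) yield
$$
R(\omega,X_1-g)-\tr(V_1Q)\leq E\big[S\{(n+2)w-2\phi\,e^\top K(M)e-2\psi\,\tilde f^\top K(A)\tilde f\}\big]\leq0.
$$
For general $\phi$ and $\psi$, convolve them with smooth approximate identities in logarithmic coordinates.
This preserves monotonicity and the upper bounds, and the approximations converge almost everywhere.
The risks converge by dominated convergence.

\medskip
\emph{Necessity}. When $u,v>0$, monotonicity gives $\phi(u/S,S)\to\phb$ and $\psi(v/S,S)\to\psb$ as $S\downarrow0$.
On the subspace $x_2=\cdots=x_k$, we have $Z=0$, and $(U,\nuh)$ ranges over all of $\mathbb R^{2p}$.
In particular, the open set $\{U^\top Q\nuh>0\}$ is nonempty.
On this set $\|g/S\|_Q^2\geq\phi^2\|e\|_Q^2+\psi^2\|f\|_Q^2$, so Lemma \ref{lem:nec}(1) shows that $\phb$ and $\psb$ are finite.
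Now apply Lemma \ref{lem:nec}(2) to $h=\phb e+\psb f$ on $\{u,v>0\}$, and evaluate at points with $Z=0$.
There (\ref{div}) holds with equality and $(e,f)$ ranges over all pairs of nonzero vectors.
By continuity, (\ref{form}) holds for $(s,t)=(\phb,\psb)$.
\qed

{\bf Proof of Theorem \ref{thm:inad}}.\ \
For $t>0$, let $\delta=\muh_1(\phi)-tSQ^{-1}M^{-1}e$.
From (\ref{deriv}),
$$
\dv(V_1M^{-1}e)=p/u-2\|e\|_{M^{-1}}^2\geq(p-2)\|e\|_{M^{-1}}^2.
$$
Also, $\|Q^{-1}M^{-1}e\|_Q^2\leq\|e\|_{M^{-1}}^2/\Chmin(MQ)$.
Stein's identity, the bound $\phi\leq\phb$ and the independence of $X$ and $S$ therefore give
$$
R(\omega,\delta)-R(\omega,\muh_1(\phi))\leq
nt\sigma^2E[\|e\|_{M^{-1}}^2]\Big[(n+2)\Big\{2\phb+\frac{t}{\Chmin(MQ)}\Big\}-2(p-2)\Big].
$$
For small $t$, this is negative for every $\omega$.
\qed

\section{Admissibility and Minimaxity of Hierarchical Bayes Estimators}
\label{sec:3}

\subsection{Admissible minimax estimators under the uniform prior for $\nu$}

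In the hierarchy of IKG, the $\mu_i$ are conditionally independent $\Nc_p(\nu,\tau^2V_i)$, $\nu$ is uniform on $\mathbb R^p$, and $(\tau^2,\sigma^2)$ has density proportional to
$$
\Big(\frac{\sigma^2}{\tau^2+\sigma^2}\Big)^{a+1}(\sigma^2)^{c-2},\qquad\tau^2>0,\quad 0<\sigma^2\leq1/L,
$$
for a constant $L>0$. The bound on $\sigma^2$ belongs to the prior only; the parameter space remains unrestricted. Put
$$
\alpha=p(k-1)/2+a,\qquad\beta=n/2-a-c,
$$
and assume, as IKG do, that $\alpha,\beta>0$.

Let $\kappa=1/(\tau^2+\sigma^2)$ and $\eta=1/\sigma^2$, which range over $\Omega=\{0<\kappa<\eta,\ \eta\geq L\}$.
For a measure $\Gamma$ on $\Omega$, define
$$
\av{g}_\Gamma=\int g(\kappa,\eta)\exp\{-(\kappa u+\eta S)/2\}\,d\Gamma,\qquad
r_\Gamma=\frac{\av{\kappa}_\Gamma}{\av{\eta}_\Gamma},\qquad \delta_\Gamma=X_1-r_\Gamma U.
$$
For $M=D$, the generalized Bayes estimator derived by IKG is
\begin{equation}
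\muh_1^{HB}=\delta_{\Gamma_0},\qquad d\Gamma_0=\kappa^{\alpha-1}\eta^{\beta-1}d\kappa\,d\eta.
\label{HB}
\end{equation}
We take (\ref{HB}) as the definition for every $M$.
The substitution $x=F\kappa/\eta$, $y=\eta S$ shows that $\muh_1^{HB}=\muh_1(\phi^{HB})$, where
$$
\phi^{HB}(F,S)=\frac{\int_0^F\int_{LS}^\infty x^{\alpha}y^{\alpha+\beta}\exp\{-y(1+x)/2\}\,dy\,dx}
{\int_0^F\int_{LS}^\infty x^{\alpha-1}y^{\alpha+\beta}\exp\{-y(1+x)/2\}\,dy\,dx}.
$$
As IKG observed, this function is monotone.
It is a mean of $x$ subject to $x<F$ and $y>LS$, and the conditional mean of $x$ given $y$ decreases in $y$.
Letting $F\to\infty$ and $S\to0$ gives a ratio of beta integrals, and
\begin{equation}
\sup\phi^{HB}=\alpha/\beta.
\label{sup}
\end{equation}

\begin{thm}
\label{thm:adm}
Let $\alpha,\beta,L>0$ and $0<M\leq D$. The estimator $\muh_1^{HB}$ is admissible among all estimators based on $(X_1,\ldots,X_k,S)$ if
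\begin{equation}
\alpha\geq\frac p2-1,\qquad\beta\leq\frac n2+1,\qquad\alpha+\beta\leq\frac{n+p(k-1)}2,
\label{region}
\end{equation}
or equivalently if $a\geq-p(k-2)/2-1$, $a+c\geq-1$ and $c\geq0$.
\end{thm}

The proof is given in Section \ref{sec:32}. Together with Section \ref{sec:2}, the theorem yields our main result.

\begin{thm}
\label{thm:main}
Let $p\geq3$, $k\geq2$ and $n\geq1$.

{\rm (1)} The class $\{\muh_1(\phi):\phi\text{ monotone}\}$ contains an admissible minimax estimator if and only if $p_Q(M)\geq(p+2)/2$.
In that case, $\muh_1^{HB}$ is admissible and minimax whenever $(\ref{region})$ holds and $\alpha/\beta\leq2\{p_Q(M)-2\}/(n+2)$. One such choice is
\begin{equation}
a=-p(k-2)/2-1,\qquad c=p(k-2)/2,\qquad L>0.
\label{corner}
\end{equation}

{\rm (2)} For arbitrary $V_1,\ldots,V_k$ and $Q$, the estimator $\muh_1^{HB}$ with $(\ref{corner})$ and $M=\Chmin(DQ)Q^{-1}$ is admissible and minimax.
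\end{thm}

{\bf Proof}.\ \
If $p_Q(M)<(p+2)/2$, Theorem \ref{thm:minimax} shows that every minimax member of the class has $\phb<(p-2)/(n+2)$.
It is inadmissible by Theorem \ref{thm:inad}.
The assertion about $\muh_1^{HB}$ follows from Theorems \ref{thm:minimax} and \ref{thm:adm} and (\ref{sup}).
The choice (\ref{corner}) gives $\alpha=p/2-1$ and $\beta=n/2+1$.
These satisfy (\ref{region}), and $\alpha/\beta=(p-2)/(n+2)$ meets the minimaxity bound when $p_Q(M)\geq(p+2)/2$.
In (2), we have $M\leq D$ and $p_Q(M)=p$, so that (1) applies.
\qed

The matrix in (2) is the analogue of the one used by Berger (1976a) for one sample.

Theorems \ref{thm:inad} and \ref{thm:adm} also give exact boundaries within natural families of priors.
Let $p\geq3$.
Among the priors with $a+c=-1$ and $c\geq0$, admissibility holds if and only if $a\geq-p(k-2)/2-1$.
For $k=2$ and $c=0$, it holds if and only if $a\geq-1$.
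The latter agrees with the one sample boundary of Maruyama and Strawderman (2023), whose parameter is our $a-1$.

\subsection{Proof of admissibility}
\label{sec:32}

We use the method of Blyth (1951).
Its difficulty here is that the error made in truncating the prior is integrated over a growing set of nuisance means.
We choose the priors so that the \emph{marginal} density is multiplied by a function of $Y$ alone, which has no effect on the Bayes estimator of $\mu_1$.
For linear estimators, related facts go back to Cohen (1965).

For $\ep>0$, define the measure
$$
dm_{\Gamma,\ep}=\av{\eta}_\Gamma\,S^{n/2-1}\exp\{-\ep\|y\|_{\Sigma_2^{-1}}^2/2\}\,dx\,dS,
$$
and write $\|g\|_{\Gamma,\ep}^2=\int\|g\|_Q^2\,dm_{\Gamma,\ep}$.

\begin{lem}
\label{lem:prior}
Let $\Gamma$ be a nonzero finite measure on $\Omega$, with compact support in $(0,\infty)^2$, such that $\kappa+\ep\leq\eta$ $\Gamma$-almost everywhere.
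If $R(\omega,\delta')\leq R(\omega,\delta)$ for all $\omega$, then
$$
\|\delta'-\delta\|_{\Gamma,\ep}\leq2\|\delta-\delta_\Gamma\|_{\Gamma,\ep}.
$$
\end{lem}

{\bf Proof}.\ \
Let $\Lambda_\kappa=\kappa B+\ep\,{\rm block\ diag}(0,\Sigma_2^{-1})$. Then
\begin{equation}
x^\top\Lambda_\kappa x=\kappa\|U\|_{M^{-1}}^2+\kappa Z+\ep\|y\|_{\Sigma_2^{-1}}^2.
\label{Lambda}
\end{equation}
Since $x\mapsto(U,y)$ is a linear bijection, $\Lambda_\kappa>0$.
By (\ref{structure}), $\Lambda_\kappa\leq(\kappa+\ep)\Sigma^{-1}\leq\eta\Sigma^{-1}$.
We can thus define a finite prior by $\sigma^2=1/\eta$ and
\begin{equation}
\mu\mid\kappa,\eta\sim\Nc_{pk}(0,\Lambda_\kappa^{-1}-\Sigma/\eta),\qquad
d\Pi(\kappa,\eta)=c_0\,\eta^{-n/2}(\det\Lambda_\kappa)^{-1/2}d\Gamma.
\label{prior}
\end{equation}
Given $(\kappa,\eta)$, the variables $X\sim\Nc_{pk}(0,\Lambda_\kappa^{-1})$ and $\eta S\sim\chi_n^2$ are independent.
For a suitable constant $c_0=c_0(p,k,n)$, the joint measure of $(\kappa,\eta,X,S)$ is therefore
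\begin{equation}
\exp\{-(\kappa u+\eta S+\ep\|y\|_{\Sigma_2^{-1}}^2)/2\}\,S^{n/2-1}\,d\Gamma\,dx\,dS.
\label{joint}
\end{equation}
Moreover,
$$
E[\mu_1\mid X,S,\kappa,\eta]=X_1-\eta^{-1}V_1(\Lambda_\kappa X)_1=X_1-(\kappa/\eta)U.
$$
Hence $\delta_\Gamma$ is the Bayes estimator, and the integrated risk of any $\delta$ is the Bayes risk plus $\|\delta-\delta_\Gamma\|_{\Gamma,\ep}^2$.
The Bayes risk is finite because $X_1$ has constant risk.
Thus $\|\delta'-\delta_\Gamma\|_{\Gamma,\ep}\leq\|\delta-\delta_\Gamma\|_{\Gamma,\ep}$, and the triangle inequality completes the proof.
\qed

The measure $\Gamma_0$ has mass arbitrarily near the line $\kappa=\eta$, which Lemma \ref{lem:prior} does not allow.
We move this mass away from the line while changing smooth integrals only to a high order.
Fix an integer $N$ with $4N\geq p(k-1)$.
The Gauss--Legendre rule on $[0,1]$ has nodes $0<s_1<\cdots<s_N<1$ and positive weights $w_i$ with sum one, and it is exact for polynomials of degree at most $2N-1$.
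For $0<t\leq L/2$, define $\Gamma_t$ by
$$
\int g\,d\Gamma_t=\int_L^\infty\Big\{\int_0^{\eta-t}g(\kappa,\eta)\kappa^{\alpha-1}d\kappa
+t\sum_{i=1}^Nw_i\,g(\eta-ts_i,\eta)(\eta-ts_i)^{\alpha-1}\Big\}\eta^{\beta-1}d\eta.
$$
From now on $\ep=ts_1$, so that $\kappa+\ep\leq\eta$ under $\Gamma_t$.
We abbreviate $\av{\cdot}_{\Gamma_t}$, $r_{\Gamma_t}$ and $\delta_{\Gamma_t}$ to $\av{\cdot}_t$, $r_t$ and $\delta_t$, including $t=0$.

\begin{lem}
\label{lem:quad}
Under $(\ref{region})$, as $t\downarrow0$, we have $\av{\eta}_t\to\av{\eta}_0$ pointwise and $\|\delta_t-\delta_0\|_{\Gamma_t,\ep}\to0$.
\end{lem}

{\bf Proof}.\ \
In this proof, constants $C$ do not depend on $t$, $\eta$, $x$ or $S$.
By Taylor's theorem, the quadrature error for a smooth function $g$ on $[\eta-t,\eta]$ is at most $2t^{2N+1}\sup|g^{(2N)}|/(2N)!$.
For $\eta/2\leq\kappa\leq\eta$, the derivatives of order $2N$ in $\kappa$ of $\kappa^\alpha\exp(-\kappa u/2)$ and $\eta\kappa^{\alpha-1}\exp(-\kappa u/2)$ are bounded in absolute value by
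$$
C\eta^{\alpha-2N}(1+\eta u)^{2N}\exp(-\eta u/4)\leq C\eta^{\alpha-2N}\exp(-\eta u/8).
$$
Consequently,
$$
{\cal E}_t:=|\av{\kappa}_t-\av{\kappa}_0|+|\av{\eta}_t-\av{\eta}_0|
\leq Ct^{2N+1}\int_L^\infty\eta^{\alpha+\beta-1-2N}\exp(-\eta u/8-\eta S/2)\,d\eta,
$$
which proves the pointwise convergence. Since $r_t,r_0\in[0,1]$ and
$$
(r_t-r_0)\av{\eta}_t=(\av{\kappa}_t-\av{\kappa}_0)-r_0(\av{\eta}_t-\av{\eta}_0),
$$
we have $(r_t-r_0)^2\av{\eta}_t\leq{\cal E}_t$.
Now use $u\geq\|U\|_{M^{-1}}^2$ and integrate in the variables $U$, $y$ and $S$.
Up to constants, they contribute $\eta^{-p/2-1}$, $\ep^{-p(k-1)/2}$ and $\eta^{-n/2}$, respectively. Thus
$$
\|\delta_t-\delta_0\|_{\Gamma_t,\ep}^2\leq Ct^{2N+1-p(k-1)/2}\int_L^\infty\eta^{\alpha+\beta-(n+p)/2-2N-2}\,d\eta.
$$
By (\ref{region}), $\alpha+\beta-(n+p)/2\leq q/2\leq2N$, so the integral is finite.
The exponent of $t$ is at least one.
\qed

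Next we truncate $\Gamma_t$, with $t$ fixed. Put $z=(\log\kappa,\log\eta)$ and
$$
h_R(z)=\Big\{1-\frac{\log(1+|z|)}{\log(1+R)}\Big\}_+,\qquad d\Gamma_{t,R}=h_R^2\,d\Gamma_t,
$$
where $R$ is large enough for $\Gamma_{t,R}$ to be nonzero. We use the subscript $t,R$ for this measure.
Logarithmic cutoffs of this kind appear in Brown and Hwang (1982), and the use of two posterior draws below follows the idea of Eaton (1992).

\begin{lem}
\label{lem:cut}
Under $(\ref{region})$, for each fixed $t\in(0,L/2]$, $\|\delta_{t,R}-\delta_t\|_{\Gamma_{t,R},\ep}\to0$ as $R\to\infty$.
\end{lem}

{\bf Proof}.\ \
Constants may now depend on $t$, but not on $R$, $z$ or the data.
Let $\rho$ be the image of $\kappa^{-\alpha}\eta^{-\beta}d\Gamma_t$ in the $z$-plane. It has two properties.

(i) Each axis-parallel unit square has $\rho$-measure at most $2$.
Indeed, the continuous part has density at most one, and for each $z_2$ the quadrature atoms have total mass at most $t/(\eta-t)\leq1$ with respect to $dz_2$.

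(ii) If $z$ corresponds to a point of $\Omega$, then $\rho$ is Lebesgue measure on $z+[-2,-1]\times[0,1]$.
Indeed, points of this square satisfy $\eta'\geq L$ and $\kappa'<\eta'/2\leq\eta'-t$.

\medskip
\emph{Step 1: reduction to an integral over the plane}.
Given $(x,S)$, let $z$ and $z'$ be independent draws from the probability measure
$$
dP_{x,S}=\eta\exp\{-(\kappa u+\eta S)/2\}\,d\Gamma_t/\av{\eta}_t.
$$
Write $\lambda=\kappa/\eta$ and $h=h_R(z)$, and let $\lambda'$ and $h'$ be the corresponding values at $z'$.
Then $r_t=E[\lambda]$, $r_{t,R}=E[\lambda h^2]/E[h^2]$ and $\av{\eta}_{t,R}=\av{\eta}_tE[h^2]$.
Since ${\rm Cov}(\lambda,h^2)=E[(\lambda-\lambda')(h-h')(h+h')]/2$, Cauchy--Schwarz and $(\lambda-\lambda')^2\leq\lambda^2+\lambda'^2$ give
$$
(r_{t,R}-r_t)^2\av{\eta}_{t,R}=\av{\eta}_t\frac{{\rm Cov}(\lambda,h^2)^2}{E[h^2]}
\leq\av{\eta}_tE[(\lambda-\lambda')^2(h-h')^2]\leq2\av{\eta}_tE[\lambda^2(h-h')^2].
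$$
Let $\Pi_t$ be the $\sigma$-finite measure given by (\ref{prior}) with $\Gamma=\Gamma_t$.
For fixed $z$, let $E_z$ refer to drawing $X\sim\Nc_{pk}(0,\Lambda_\kappa^{-1})$ and $\eta S\sim\chi_n^2$ independently, and then $z'\sim P_{X,S}$.
By (\ref{joint}) and Tonelli's theorem,
$$
\|\delta_{t,R}-\delta_t\|_{\Gamma_{t,R},\ep}^2\leq2\int\lambda\,E_z[\kappa\|U\|_Q^2(h-h')^2]\,d\Pi_t.
$$
From (\ref{Lambda}), $\sqrt\kappa\,U\sim\Nc_p(0,M)$ under $E_z$, and $\det\Lambda_\kappa\geq C^{-1}\kappa^p(1+\kappa)^q$. Hence
$$
\lambda\,d\Pi_t\leq C\kappa^{\alpha+1-p/2}(1+\kappa)^{-q/2}\eta^{\beta-1-n/2}\,d\rho\leq C\,d\rho.
$$
For $\kappa\leq1$, the last bound follows from the first two conditions in (\ref{region}) and $\eta\geq L$.
For $\kappa>1$, the second condition and $\eta>\kappa$ bound the product of powers by $\kappa^{\alpha+\beta-(n+p+q)/2}$, which is at most one by the third condition.
Another application of Cauchy--Schwarz gives
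\begin{equation}
\|\delta_{t,R}-\delta_t\|_{\Gamma_{t,R},\ep}^2\leq C\int\{E_z[(h-h')^4]\}^{1/2}\,d\rho(z).
\label{energy}
\end{equation}

\emph{Step 2: moments of $\Delta=z'-z$}. We claim that
\begin{equation}
\sup_zE_z[|\Delta|^j]<\infty\quad\text{for every }j\geq1.
\label{moment}
\end{equation}
Let $\xi_1=\kappa u/2$ and $\xi_2=\eta S/2$.
Given $(X,S)$, the density of $\Delta$ with respect to the translate of $\rho$ by $-z$ is proportional to
$$
g(\Delta)=\exp\{\alpha\Delta_1-\xi_1\exp(\Delta_1)+(\beta+1)\Delta_2-\xi_2\exp(\Delta_2)\}.
$$
By (ii), the normalizing integral is at least $C^{-1}\exp(-\xi_1-3\xi_2)$.
For $\gamma>0$, treating $s\leq0$ and $s>0$ separately shows that
$$
\exp\{\gamma s-\xi\exp(s)\}\leq C_\gamma(1+\xi^{-2\gamma})\exp(-\gamma|s|).
$$
With $\vartheta=\min(\alpha,\beta+1)/2$, it follows that
$g(\Delta)\leq C(1+\xi_1^{-2\alpha})(1+\xi_2^{-2\beta-2})\exp(-2\vartheta|\Delta|)$.
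Using (i), we obtain
$$
E_z[\exp(\vartheta|\Delta|)\mid X,S]\leq\exp(J),\qquad J=C(1+\xi_1+\xi_2+|\log\xi_1|+|\log\xi_2|).
$$
By Markov's inequality, $(\vartheta|\Delta|-J)_+$ is stochastically smaller than a standard exponential variable.
Furthermore, $2\xi_2\sim\chi_n^2$ and
$$
\kappa\|U\|_{M^{-1}}^2\leq2\xi_1\leq X^\top\Lambda_\kappa X,
$$
where the two bounds have the distributions $\chi_p^2$ and $\chi_{pk}^2$.
Every moment of $J$ is therefore bounded uniformly in $z$, and (\ref{moment}) follows.

\medskip
\emph{Step 3: the cutoff}.
Apply the mean value inequality separately for $|\Delta|\leq(1+|z|)/2$ and for $|\Delta|>(1+|z|)/2$.
In the first case, $h=h'=0$ if $|z|>2R+1$. Thus
$$
|h-h'|\log(1+R)\leq\frac{2|\Delta|}{1+|z|}1_{\{|z|\leq2R+1\}}+\frac{4|\Delta|^3}{(1+|z|)^2}.
$$
By (\ref{moment}) and (i), the right side of (\ref{energy}) is at most
$$
\frac{C}{\log^2(1+R)}\int\Big\{\frac{1_{\{|z|\leq2R+1\}}}{(1+|z|)^2}+\frac1{(1+|z|)^4}\Big\}d\rho(z)=O\Big(\frac1{\log R}\Big),
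$$
which proves the lemma.
\qed

{\bf Proof of Theorem \ref{thm:adm}}.\ \
By convexity of the loss, it suffices to consider nonrandomized competitors.
Suppose that $R(\omega,\delta')\leq R(\omega,\delta_0)$ for all $\omega$.
Lemma \ref{lem:prior} and $\Gamma_{t,R}\leq\Gamma_t$ give
$$
\|\delta'-\delta_0\|_{\Gamma_{t,R},\ep}\leq2\|\delta_0-\delta_t\|_{\Gamma_t,\ep}+2\|\delta_t-\delta_{t,R}\|_{\Gamma_{t,R},\ep}.
$$
First let $R\to\infty$. Since $h_R\uparrow1$, monotone convergence and Lemma \ref{lem:cut} yield
$$
\|\delta'-\delta_0\|_{\Gamma_t,\ep}\leq2\|\delta_0-\delta_t\|_{\Gamma_t,\ep}.
$$
Then let $t\downarrow0$. Fatou's lemma and Lemma \ref{lem:quad} yield
$$
\int\|\delta'-\delta_0\|_Q^2\,\av{\eta}_0\,S^{n/2-1}\,dx\,dS=0.
$$
Hence $\delta'=\delta_0$ almost everywhere, and the two risk functions coincide.
\qed

\subsection{The fully Bayes estimator under the normal prior for $\nu$}

Let $M=D$. The proper prior proposed in the concluding section of IKG replaces the uniform distribution of $\nu$ by $\Nc_p(0,\gamma^2A)$, and gives $(\tau^2,\gamma^2,\sigma^2)$ a density proportional to
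\begin{equation}
\Big(\frac{\sigma^2}{\tau^2+\sigma^2}\Big)^{a+1}\Big(\frac{\sigma^2}{\gamma^2+\tau^2+\sigma^2}\Big)^{b+1}(\sigma^2)^{c-3},\qquad\sigma^2\leq1/L.
\label{FBprior}
\end{equation}
Denote its Bayes estimator by $\muh_1^{FB}$.

\begin{thm}
\label{thm:FB}
If $(\ref{FBprior})$ is proper, then $\muh_1^{FB}$ is not minimax, whatever $p$, $k\geq2$, $n$, $V_1,\ldots,V_k$ and $Q$ may be.
\end{thm}

{\bf Proof}.\ \
Put $\xi=1/(\gamma^2+\tau^2+\sigma^2)$.
The density of $(\kappa,\xi,\eta)$ is proportional to $\kappa^{a-1}\xi^{b-1}\eta^{-a-b-c-1}$ on $\{0<\xi<\kappa<\eta,\ \eta\geq L\}$.
It is proper exactly when $b>0$, $a+b>0$ and $c>0$. In that case,
$$
\ell:=a+b+pk/2>p,\qquad\beta_*:=n/2-a-b-c<n/2.
$$
Given $(\kappa,\xi,\eta)$, the posterior mean of $\mu_1$ is $X_1-(\kappa U+\xi\nuh)/\eta$.
The marginal likelihood of $(\kappa,\xi,\eta)$ is proportional to $\kappa^{p(k-1)/2}\xi^{p/2}\eta^{n/2}\exp\{-(\kappa u+\xi v+\eta S)/2\}$. Define
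$$
H_\eta(x)=\iint_{0<\xi<\kappa<\eta}\kappa^{a+p(k-1)/2-1}\xi^{b+p/2-1}\exp\{-(\kappa u+\xi v)/2\}\,d\xi\,d\kappa.
$$
On $\{u>0\}$, the limit $H=H_\infty$ is finite, positive, smooth and homogeneous of degree $-2\ell$, and $\nabla_1H_\eta\to\nabla_1H$ as $\eta\to\infty$.
By (\ref{deriv}),
\begin{equation}
g:=X_1-\muh_1^{FB}=\frac{\int_L^\infty\eta^{\beta_*-1}\exp(-\eta S/2)(-V_1\nabla_1H_\eta)\,d\eta}{\int_L^\infty\eta^{\beta_*}\exp(-\eta S/2)H_\eta\,d\eta}.
\label{FBg}
\end{equation}

Suppose first that $\beta_*\leq0$, and fix $x$ with $U^\top Q\nuh>0$.
The vector $-V_1\nabla_1H_\eta$ is a combination of $U$ and $\nuh$ whose coefficients are positive and increasing in $\eta$.
Thus, for some $C(x)>0$,
$$
\frac{\|g\|_Q}{S}\geq C(x)\frac{\int_L^\infty\eta^{\beta_*-1}\exp(-\eta S/2)\,d\eta}{S\int_L^\infty\eta^{\beta_*}\exp(-\eta S/2)\,d\eta}\longrightarrow\infty\quad(S\downarrow0).
$$
Indeed, for $\beta_*=0$ the numerator diverges and the denominator is at most $2$, while for $\beta_*<0$ the numerator increases and the denominator tends to zero.
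Lemma \ref{lem:nec}(1) excludes minimaxity.

Now suppose that $\beta_*>0$.
Substituting $\eta S$ for $\eta$ in (\ref{FBg}) and using dominated convergence gives $g/S\to-V_1\nabla_1\log H/(2\beta_*)$ on $\{u>0\}$.
Let $\vartheta=(n+2)/(4\beta_*)>1/2$.
If $\muh_1^{FB}$ were minimax, Lemma \ref{lem:nec}(2) would give
$$
\dv(V_1QV_1\nabla_1\log H)+\vartheta\|V_1\nabla_1\log H\|_Q^2\leq0,
$$
that is, $\dv(V_1QV_1\nabla_1H^\vartheta)\leq0$.
Set $y=0$ and $x_1=(V_1QV_1)^{1/2}z$.
Then $H^\vartheta$ is a positive superharmonic function of $z\in\mathbb R^p\setminus\{0\}$, homogeneous of degree $-m$ with $m=2\ell\vartheta>p$.
Its spherical average is a positive multiple of $|z|^{-m}$ and must also be superharmonic.
But the Laplacian of $|z|^{-m}$ is $m(m+2-p)|z|^{-m-2}>0$, a contradiction.
\qed

\section{Extension to Linear Combinations of the Means}
\label{sec:4}

Consider $\theta=\sum_id_i\mu_i$ for constants $d_1,\ldots,d_k$, under the loss $\|\delta-\theta\|_Q^2/\sigma^2$.
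With $F$ as in (\ref{old}), let
$$
\widehat\theta(\phi)=\sum_{i=1}^kd_i\Big\{X_i-\frac{\phi(F,S)}{F}(X_i-\nuh)\Big\},\qquad
D_d=\sum_{i=1}^kd_i^2V_i-\Big(\sum_{i=1}^kd_i\Big)^2A.
$$
The sufficiency in part (1) below is due to IKG.

\begin{thm}
Assume that $D_d$ is positive definite.

{\rm (1)} For monotone $\phi$ with $\phb>0$, $\widehat\theta(\phi)$ is minimax if and only if $\phb\leq2\{p_Q(D_d)-2\}/(n+2)$.

{\rm (2)} If $\alpha,\beta,L>0$ and $(\ref{region})$ holds, then $\widehat\theta(\phi^{HB})$ is admissible.

{\rm (3)} For $p\geq3$, some monotone $\phi$ makes $\widehat\theta(\phi)$ admissible and minimax if and only if $p_Q(D_d)\geq(p+2)/2$.
\end{thm}

{\bf Proof}.\ \
The proofs of Theorem \ref{thm:minimax} for $\psi=0$, and of Theorems \ref{thm:inad}, \ref{thm:adm} and \ref{thm:main}(1), use only the block diagonal form of $\Sigma$ and (\ref{structure}).
Indeed, (\ref{structure}) implies the first two formulas in (\ref{deriv}), and completion of the square gives $u=\|U\|_{M^{-1}}^2+Z$ with $Z$ a nonnegative form of rank $q$ in $y$.
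In the necessity argument one takes $O=\{U\neq0\}$ and evaluates at $y=0$.

Let $B$ be the matrix of the form $\sum_i\|x_i-\nuh\|_{V_i^{-1}}^2$.
The blocks of $\Sigma BX$ are $X_i-\nuh$, and those of $\Sigma B\Sigma$ are $1_{\{i=j\}}V_i-A$.
Complete $T_1=(d_1I,\ldots,d_kI)$ to a nonsingular matrix $T$ such that the remaining coordinates of $X'=TX$ are uncorrelated with $X_1'=T_1X$.
Then $\Sigma'=T\Sigma T^\top$ is block diagonal and $E[X_1']=\theta$.
The matrix $B'=(T^{-1})^\top BT^{-1}$ satisfies (\ref{structure}) relative to $\Sigma'$, with
$$
U=T_1\Sigma BX=\sum_id_i(X_i-\nuh),\qquad M=T_1\Sigma B\Sigma T_1^\top=D_d.
$$
The results listed above therefore apply to $X'$.
\qed

\section{Concluding Remarks}
\label{sec:5}

When all $k$ means are estimated together, a flat prior for the common mean leads to inadmissibility for $p\geq3$, because $\nuh$ can be shrunk further (Imai, Kubokawa and Ghosh, 2017b).
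Theorem \ref{thm:adm} shows that, under (\ref{region}), no such improvement exists for a single mean, however large $p$ and $k$ are.
Theorem \ref{thm:FB} shows that making the hierarchy proper by (\ref{FBprior}) loses minimaxity.

\medskip
The conditions in Theorem \ref{thm:minimax} and the existence criterion in Theorem \ref{thm:main}(1) are exact, but we do not claim that (\ref{region}) describes all admissible choices of $(a,c)$.
The case $\alpha/\beta\geq(p-2)/(n+2)$ outside (\ref{region}) is not decided here.
Neither is the scale equivariant case $L=0$, since the construction of $\Gamma_t$ requires $L>0$, although $L$ may be arbitrarily small.

\begin{thebibliography}{99}
\bibitem{Ba} Baranchik, A.J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. {\it Ann. Math. Statist.}, {\bf 41}, 642--645.
\bibitem{Be1} Berger, J.O. (1976a). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. {\it Ann. Statist.}, {\bf 4}, 223--226.
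\bibitem{Be2} Berger, J.O. (1976b). Admissibility results for generalized Bayes estimators of coordinates of a location vector. {\it Ann. Statist.}, {\bf 4}, 334--356.
\bibitem{Bl} Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Ann. Math. Statist.}, {\bf 22}, 22--42.
\bibitem{Bo} Bock, M.E. (1975). Minimax estimators of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 3}, 209--218.
\bibitem{BH} Brown, L.D. and Hwang, J.T. (1982). A unified admissibility proof. In {\it Statistical Decision Theory and Related Topics III}, Vol.~1, 205--230. Academic Press.
\bibitem{Co} Cohen, A. (1965). Estimates of linear combinations of the parameters in the mean vector of a multivariate distribution. {\it Ann. Math. Statist.}, {\bf 36}, 78--87.
\bibitem{Ea} Eaton, M.L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric Markov chains. {\it Ann. Statist.}, {\bf 20}, 1147--1179.
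\bibitem{EM} Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 4}, 11--21.
\bibitem{GS} Ghosh, M. and Sinha, B.K. (1988). Empirical and hierarchical Bayes competitors of preliminary test estimators in two sample problems. {\it J. Multivariate Anal.}, {\bf 27}, 206--227.
\bibitem{IKGa} Imai, R., Kubokawa, T. and Ghosh, M. (2017a). Bayes minimax competitors of preliminary test estimators in $k$ sample problems. arXiv:1712.00346.
\bibitem{IKGb} Imai, R., Kubokawa, T. and Ghosh, M. (2017b). Bayesian simultaneous estimation for means in $k$ sample problems. arXiv:1711.10822.
\bibitem{MS17} Maruyama, Y. and Strawderman, W.E. (2017). A sharp boundary for SURE-based admissibility for the normal means problem under unknown scale. {\it J. Multivariate Anal.}, {\bf 162}, 134--151.
\bibitem{MS21} Maruyama, Y. and Strawderman, W.E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown. {\it Biometrika}, {\bf 108}, 997--1003.
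\bibitem{MS23} Maruyama, Y. and Strawderman, W.E. (2023). On admissible estimation of a mean vector when the scale is unknown. {\it Bernoulli}, {\bf 29}(1). arXiv:2102.12079.
\bibitem{St} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\bibitem{Str} Strawderman, W.E. (1973). Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances. {\it Ann. Statist.}, {\bf 1}, 1189--1194.
\end{thebibliography}

\end{document}
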